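# Flow Sampling under Arbitrary Traffic: Exact Limits for Deterministic and Independently Randomized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In flow sampling, a network controller repeatedly queries one device on a flow path in order to keep the accuracy-weighted ages of the devices small. Shao, Liew, Chen and Du modelled the queries of other flows as independent Bernoulli events, and proposed a second-order index policy that ignores their probabilities. This paper asks how far that policy can be improved when flow activity, routes and cross traffic are arbitrary. Queries are served one at a time, ages are counted from one, and the benchmark is the best joint schedule in hindsight. We prove three main results.

1. The second-order index policy is within a factor $3+2\sqrt2\approx5.83$ of the benchmark on every network. No deterministic policy has a smaller factor, even for one intermittently active flow on a fixed path with equal accuracies.
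2. For policies that make independent random draws, we find the optimal factor for every bound on the path length, with the traffic fixed in advance. It grows from $2.22$ for two devices to $2+\sqrt3\approx3.73$, and a water-filling policy attains it.
3. On paths of unbounded length, no randomized policy has a factor below $1+2(1+\sqrt2)/e\approx2.776$.

For one always-active flow on a fixed path with equal accuracies, the worst-case factor of the second-order index policy is exactly $2$.

## I. Introduction

A software-defined controller monitors a flow by querying the devices on its path. Shao *et al.* [1] formulated the choice of device as a Markov decision process. Device $i$ has an accuracy $\varphi_i$ and a counter $n_i$ that holds the time since its last query. Each slot costs $\sum_i\varphi_in_i$. Other flows also query device $i$, and this cross traffic is assumed to reset its counter independently in each slot with probability $p_i$.

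Letting $p_i\to0$ in the Whittle index, they obtained the second-order index $\varphi_i(n_i+1)(n_i+2)/2$. They recommend it because it needs no knowledge of the network dynamics and performs well in simulations of the Bernoulli model. They also point out that flow paths change in practice, and that per-flow decisions are not jointly optimized.

This leaves two questions. Does a policy that uses no traffic model have a guarantee that needs no traffic model? If so, can another policy have a better one? We let flows start, stop and change routes arbitrarily, and compare each policy with a schedule that knows the future and optimizes all flows jointly. The worst-case ratio of the two costs is the competitive ratio.

**Deterministic policies** – The second-order index policy has ratio exactly $3+2\sqrt2$, and no deterministic policy does better. The lower bound needs only one flow on a fixed path, with its active slots announced in advance. More generally, the optimal ratio with $s$ samples for each sample of the benchmark is

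$$\rho(s)=\frac{\sqrt{s+1}+1}{\sqrt{s+1}-1}.\tag{1}$$

**Randomized policies** – The state-independent policies of [1] draw a device independently at each decision. We allow the distribution of the draw to depend on the traffic seen so far. On paths of at most $M$ devices, the optimal ratio in this class is $\rho(s_M)$, where $s_M=M(2M-1)/(M-1)^2$. Since $s_M\to2$, independent randomization on long paths is worth exactly one extra sample per decision. For general randomized policies we prove a lower bound of $2.776$, which does not match our upper bound of $3.733$.

**An always-active path** – With one flow that samples a fixed path in every slot, and equal accuracies, the ratio of the second-order index policy falls to $2$. With unequal accuracies on such a path, the Whittle index policy can lose a factor linear in $M$, even if the cross traffic has essentially the frequency that the policy assumes.

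The closest earlier work is by Mandal, Bhattacharjee and Sinha [2]. They study the age of information over adversarial channels whose current state is known. In our terms, this is the case of equal accuracies and at most one request per slot. They bound the ratio of the oldest-first rule by $2$ for two users and $8/3$ for three. Theorems 1 and 3 show that its supremum over all numbers of users is $3+2\sqrt2$, and that no deterministic rule has a smaller supremum. If the current channel state is hidden, the ratio of every policy grows at least linearly in the number of users [3].

Without cross traffic, an always-active path gives the maintenance scheduling problem [4], for which a greedy rule is a 2-approximation [5]. The second-order index is also related to Longest Wait First in broadcast scheduling, which needs extra speed to have a constant ratio under arbitrary demand [6]. The constant $3+2\sqrt2$ is known to be the optimal deterministic ratio for a different problem, online minimization of the sum of squared machine loads [7], [8].

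Our constructions adapt the halving adversary of online assignment [9] and the nested requests of online matching [10]. Water-filling is also a standard idea in online allocation [11]. In the present problem the ages grow back after every sample, and the sharp constants come from the timing of successive rounds.

## II. Problem Formulation

### A. Flow Sampling with Arbitrary Traffic

A network has $N$ devices with accuracies $\varphi_i>0$. It runs for slots $t=1,\dots,T$.

**Definition 1 (Requests).** A *request* is a nonempty set $F$ of devices, one of which must be sampled. An *input* specifies $N$, $T$, the accuracies, and a finite ordered list of requests for each slot. A list may be empty.

Each active flow contributes its current path as a request. A query that the controller cannot influence is a singleton request, and we call these requests *cross traffic*.

**Definition 2 (Ages and cost).** Each device has an age $a_i$, initially $0$. At the start of a slot, every age increases by one and the cost $\sum_i\varphi_ia_i$ is charged. The requests of the slot are then served in order. Sampling a device sets its age to $0$ at once. The total cost is denoted by $C$.

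A gap of $d$ slots between samples of device $i$ therefore costs $\varphi_id(d+1)/2$. When the cost is charged, $a_i=n_i+1$, where $n_i$ is the counter of [1].

**Definition 3 (Second-order index policy [1]).** At request $F$, sample a device in $F$ with the largest $\varphi_ia_i(a_i+1)/2$. Ties are broken by any fixed rule.

An input is an *always-active path* if every slot begins with a request for all devices, and all its other requests are singletons. The model of [1] is an always-active path with Bernoulli singletons.

### B. A Competitive Formulation

A policy knows $N$, $T$ and the accuracies. It serves each request knowing the earlier requests and its own earlier choices, but no later request. For randomized policies, the input is fixed before any random choice is made. Let $C^*$ be the minimum cost over all ways of serving the input with one sample per request.

**Definition 4 (Competitive ratio).** The competitive ratio of a policy on a class of inputs is the supremum of $\mathbb E[C]/C^*$ over the class. Classes include networks of all sizes unless stated otherwise.

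*Remark.* The cost in [1] is $\widetilde C=C-T\sum_i\varphi_i$. In those terms, a ratio $\rho$ means

$$\mathbb E[\widetilde C]\le\rho\,\widetilde C^*+(\rho-1)T\sum_i\varphi_i .$$

Some additive term is unavoidable. On an always-active path of two devices, let cross traffic hit a random device in every slot. Then $\widetilde C^*=0$, while every policy has positive expected cost for $T\ge2$.

In the constructions for Theorems 1, 5 and 6, the quantity $T\sum_i\varphi_i$ is a vanishing fraction of the policy's cost. Those lower bounds thus also hold for $\widetilde C$, with any additive allowance $cT\sum_i\varphi_i$ for constant $c$.

## III. A Lower Bound and an Optimal Deterministic Policy

We allow the policy up to $s$ samples per request, while the benchmark keeps one. The original problem is $s=1$, where $\rho(1)=3+2\sqrt2$.

**Theorem 1 (Lower bound for deterministic policies).** *Let $s\ge1$ be an integer. Every deterministic policy with at most $s$ samples per request has competitive ratio at least $\rho(s)$. This holds with equal accuracies and at most one request per slot, under either of the following further restrictions:*

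*(a) every request is a singleton or the set of all devices, and the slots of the latter are known in advance;*

*(b) every request has at most $s+1$ devices.*

*Proof.* See Appendix A. ∎

The construction works in rounds. Cross traffic soon resets the devices that the policy has sampled, so those samples achieve almost nothing. The benchmark spends its samples on the remaining devices. The rounds are timed so that they all cost about the same.

The next lemma gives the matching upper bound. It is stated for real numbers so that it also applies to expected ages. We write $x^+=\max\{x,0\}$.

**Lemma 2 (Comparison with the benchmark).** *Let $s>0$ be real. Suppose that numbers $a_i$ start at $0$ and increase by one at the start of every slot. Suppose that at each request $F$ they are replaced by numbers $a_i'\in[0,a_i]$ satisfying*

$$\sum_i\varphi_i\big[a_i(a_i+1)-a_i'(a_i'+1)\big]\ \ge\ s\max_{i\in F}\varphi_i(a_i')^2.\tag{2}$$

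*Then the sum over all slots of $\sum_i\varphi_ia_i$, evaluated just after the increase, is at most $\rho(s)C^*$.*

*Proof.* Put $r=(s+1)^{-1/2}$ and $\rho=\rho(s)=(1+r)/(1-r)$. Let $b_i$ be the ages under an optimal schedule. Define

$$f(a,b)=r\,a(a+1)+\frac{\rho}{r}\Big[\big((1-r)a-b\big)^+\Big]^2,\qquad \Phi=\sum_i\varphi_if(a_i,b_i).$$

Consider the start of a slot. Let $(a,b)$ be the values of one device after the increase, and put $z=(1-r)a-b$. Before the increase this expression was $z+r$. By convexity,

$$[(z+r)^+]^2-[z^+]^2\ge2rz^+\ge2rz.$$

Hence

$$f(a,b)-f(a-1,b-1)\le2ra-2\rho z=-2a+2\rho b.\tag{3}$$

Now consider a request $F$. First replace $a$ by $a'$. The second term of $f$ is nondecreasing in $a$, so by (2) the potential falls by at least $rs\max_{i\in F}\varphi_i(a_i')^2$. Then let the optimal schedule sample its device $o\in F$. The potential rises by at most

$$\frac{\rho(1-r)^2}{r}\,\varphi_o(a_o')^2=\frac{1-r^2}{r}\,\varphi_o(a_o')^2=rs\,\varphi_o(a_o')^2 .$$

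So no request increases $\Phi$.

Multiply (3) by $\varphi_i$ and sum over devices and slots. Since $\Phi$ starts at zero and is never negative, the claim follows. ∎

**Theorem 3 (Optimality of the second-order index).** *On every input, the second-order index policy has $C\le(3+2\sqrt2)C^*$. More generally, sampling the $\min\{s,|F|\}$ devices of largest index at each request gives $C\le\rho(s)C^*$.*

*Proof.* Apply Lemma 2 to the ages. If all of $F$ is sampled, the right side of (2) is zero. Otherwise, each of the $s$ sampled devices contributes at least $\varphi_ia_i(a_i+1)\ge\varphi_i(a_i')^2$ to the left side, for every unsampled $i\in F$. ∎

Thus memory, learning and unlimited computation cannot improve the worst-case guarantee of the second-order index, as long as the policy is deterministic.

## IV. Randomized Policies

### A. Independent Draws

**Definition 5 (Independent-draw policy).** At each request $F$, the policy computes a probability vector $(x_i)_{i\in F}$ as a function of the input seen so far. It draws a device from this vector independently of all earlier draws.

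This class contains the uniform, largest-order-statistic and weighted-probability policies of [1]. It also contains every deterministic policy.

For such a policy, the mean ages $m_i=\mathbb E[a_i]$ are determined by the input seen so far. They increase by one at the start of a slot. At a request they become

$$m_i'=(1-x_i)m_i,\qquad i\in F.\tag{4}$$

**Definition 6 (Water-filling policy).** At request $F$, let $y_i=\sqrt{\varphi_i}\,m_i$. If $y_i=0$ for all $i\in F$, sample the first device of $F$. Otherwise set $x_i=0$ when $y_i=0$, and

$$x_i=\Big(1-\frac{v}{y_i}\Big)^+\quad\text{when }y_i>0,$$

with $v\ge0$ chosen so that $\sum_{i\in F}x_i=1$.

Such a $v$ exists because the sum decreases continuously from at least one to zero. The policy observes all requests, including cross traffic, and stores one number per device. It never uses the outcomes of its own draws.

For $M\ge2$, define

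$$s_M=\frac{M(2M-1)}{(M-1)^2},\qquad R_M=\rho(s_M)=\frac{\sqrt{3M^2-3M+1}+(M-1)}{\sqrt{3M^2-3M+1}-(M-1)}.\tag{5}$$

As $M$ grows, $s_M$ decreases from $6$ to $2$, and $R_M$ increases to $2+\sqrt3$.

**Theorem 4 (Performance of water-filling).** *If every request has at most $M$ devices, the water-filling policy has $\mathbb E[C]\le R_MC^*$. In particular, $\mathbb E[C]\le(2+\sqrt3)C^*$ on every input.*

*Proof.* We verify (2) for the mean ages with $s=s_M$. By (4), a request replaces each $y_i$, $i\in F$, by $\min\{y_i,v\}$. So the maximum in (2) is at most $v^2$. There is nothing to prove if all these $y_i$ vanish or if $v=0$.

Otherwise every $x_i<1$, and $y_i=v/(1-x_i)$ whenever $x_i>0$. The left side of (2) is at least the decrease of $\sum_iy_i^2$, which is

$$v^2\sum_{i\in F}\Big[\frac1{(1-x_i)^2}-1\Big]\ \ge\ v^2M\Big[\frac1{(1-1/M)^2}-1\Big]=s_Mv^2 .$$

The inequality is Jensen's, after padding $x$ with zeros to length $M$. Lemma 2 completes the proof. ∎

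**Theorem 5 (Lower bound for independent draws).** *For every $M\ge2$, every independent-draw policy has competitive ratio at least $R_M$ on inputs with equal accuracies and requests of at most $M$ devices.*

*Proof.* See Appendix B. ∎

The water-filling policy does not use $M$, so it is optimal in its class for all path lengths at once.

### B. General Randomized Policies

A general randomized policy may correlate its choices and react to the actual ages.

**Theorem 6 (Lower bound for all policies).** *On inputs with equal accuracies and requests of unrestricted size, every randomized policy has competitive ratio at least*

$$1+\frac{2(1+\sqrt2)}{e}>2.776 .$$

*Proof.* See Appendix C. ∎

## V. Index Policies on an Always-Active Path

This section returns to the flow pattern of [1], with $N=M$, and keeps the cross traffic arbitrary.

### A. The Second-Order Index Policy

The flow in Theorem 1(a) is silent for long periods. The next result shows that, with equal accuracies, some silence is necessary for that lower bound.

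**Theorem 7 (Equal accuracies).** *On always-active paths with equal accuracies, the competitive ratio of the second-order index policy is exactly $2$.*

*Proof.* Take $\varphi_i=1$. For $1\le t\le T$ and $0\le d\le T-t$, let $U(t,d)$ count the devices that, under the policy, are sampled at no request in slots $t,\dots,t+d-1$. These are exactly the devices whose age is at least $d+1$ when slot $t+d$ is charged. Hence $C=\sum_{t,d}U(t,d)$. Define $U^*(t,d)$ in the same way for an optimal schedule.

The policy samples an oldest device in every slot, so

$$U(t,d+1)\le\big(U(t,d)-1\big)^+ .$$

The devices counted by $U(t,d)$ receive no cross traffic in those $d$ slots, and the optimal schedule can sample at most $d$ of them. Therefore, whenever $d'\in\{2d,2d+1\}$ and $d'\le T-t$,

$$U(t,d')\le\big(U(t,d)-d\big)^+\le U^*(t,d).$$

Summing over $t$ and $d'$ gives $C\le2C^*$.

For tightness, let $M$ be even. In every slot, let cross traffic hit the device that the policy has just sampled. The policy then runs a round robin, with long-run mean age $(M+1)/2$. A schedule that samples each device halfway between its cross-traffic hits has long-run mean age $(M/2+1)/2$. The quotient tends to $2$ as $M\to\infty$. ∎

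### B. The Whittle Index Policy

For a common parameter $p\in(0,1)$, the Whittle index of [1] is $\varphi_iw(n_i)$, where

$$w(n)=\frac{1-p}{p^2}\big[(1-p)^{n+2}+(n+2)p-1\big].$$

The weighted-probability policy of [1] samples device $i$ with probability $\big(v\sqrt{\varphi_i/(1-p)}-p/(1-p)\big)^+$, where $v$ makes the probabilities sum to one. Both policies rely on cross traffic to reset the less accurate devices, and both fail when it comes in bursts.

**Proposition 8 (Bursty cross traffic).** *For every $p\in(0,1)$ and $M\ge2$, there is an always-active path with unequal accuracies on which both policies have*

$$C\ge\frac{p^2(1-p)(M-1)}{24}\,C^*.$$

*On this input, the fraction of slots in which cross traffic hits any given device is within $M^{-2}$ of $p$.*

*Proof.* Let $Y=M^2$, $\varphi_1=1$, and $\varphi_i=p^2/(2Y)$ for $i>1$. There is no cross traffic in the first $Y$ slots. It then hits every device in each of $\lceil pY/(1-p)\rceil$ further slots. This gives the stated frequency, and $T\le2Y/(1-p)$.

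We have $w(0)=1-p$ and $w(n)\le(1-p)(n+2)/p$. So in the first $Y$ slots every device $i>1$ has index below $1-p$, and the Whittle index policy samples only device $1$. The weighted-probability policy does the same, since $v=(1-p)^{-1/2}$ puts probability one on device $1$ and zero elsewhere. Both have $C\ge(M-1)p^2Y/4$.

Now alternate between device $1$ and a round robin of the others. Each slot costs at most $2+2M^2p^2/(2Y)\le3$. Hence $C^*\le6Y/(1-p)$. ∎

## VI. Numerical Values

The table evaluates the optimal ratios of Theorems 1, 3, 4 and 5, for one sample per request. The path length is at most $M$, and the network size is unrestricted.

| $M$ | 2 | 3 | 5 | 10 | 40 | $\infty$ |
|---|---|---|---|---|---|---|
| Deterministic | 5.828 | 5.828 | 5.828 | 5.828 | 5.828 | 5.828 |
| Independent draws | 2.215 | 2.696 | 3.100 | 3.412 | 3.651 | 3.732 |

In the Bernoulli simulations of [1], the index policies outperform the policies that draw at random. In the worst case over arbitrary traffic, suitably adapted random draws outperform every deterministic policy.

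## VII. Conclusion

This paper studied flow sampling without a traffic model. Its contributions are as follows.

1. The second-order index policy has competitive ratio $3+2\sqrt2$ against the best joint schedule in hindsight, and no deterministic policy improves on it.
2. Among independent-draw policies, water-filling attains the optimal ratio $R_M$ for every bound $M$ on the path length.
3. On an always-active path, the second-order index policy has ratio $2$ when the accuracies are equal. With unequal accuracies, the Whittle index policy has no constant ratio.

Two constants remain undetermined. The optimal ratio of general randomized policies on unrestricted inputs lies between $1+2(1+\sqrt2)/e$ and $2+\sqrt3$. On always-active paths with arbitrary accuracies, the ratio of the second-order index policy lies between $2$ and $3+2\sqrt2$. We have not shown that this policy is optimal when the inputs are restricted to always-active paths.

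## Appendix A: The Lower Bound for Deterministic Policies

This appendix proves Theorem 1. All accuracies are one. Fix an integer $k\ge2$ and put

$$q=\sqrt{s+1},\quad N=(s+1)^k,\quad N_j=(s+1)^{k-j},\quad t_j=\lfloor Lq^j\rfloor\quad(1\le j\le k).$$

Let $t_0=0$ and $T=t_k$. Take $L$ large enough that $t_j-t_{j-1}\ge2N$ for all $j$. Constants in $O(\cdot)$ depend only on $s$ and $k$.

**The input.** Round $j$ consists of the $N_j$ slots ending with slot $t_j$. Initially all devices are *live*. We maintain that at the start of round $j$ there are $(s+1)N_j$ live devices, and that the policy has never sampled any of them.

- For restriction (a), each slot of the round requests all $N$ devices. The policy samples at most $sN_j$ devices, so we can choose $N_j$ live devices that it has not sampled.
- For restriction (b), split the live devices into $N_j$ groups of size $s+1$, and request one group per slot. Choose one unsampled device from each group.

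The chosen devices stay live, and the other $sN_j$ live devices *retire*. Between rounds, singleton requests run cyclically through the retired devices, one per slot. Since the policy is deterministic, this defines a fixed input.

**The cost of the policy.** A device that retires in round $j$ is not sampled in the first $t_j-N$ slots. Since $N_jq^{2j}=N$,

$$C\ge\sum_{j=1}^k\frac{sN_j(t_j-N)^2}{2}=\frac{ksNL^2}{2}-O(L).$$

**The cost of the benchmark.** In round $j$, sample the $N_j$ devices that stay live. Consider a device that is live at the start of round $j$. Its current gap began within $N$ slots of $t_{j-1}$. The gap ends within $N$ slots of $t_j$, by a sample in the round, by cross traffic, or at the horizon. Every later gap of a retired device has length at most $3N$. Hence

$$C^*\le\sum_{j=1}^k\frac{(s+1)N_j(t_j-t_{j-1})^2}{2}+O(L)=\frac{NL^2}{2}\big[q^2+(k-1)(q-1)^2\big]+O(L).$$

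Letting $L\to\infty$ and then $k\to\infty$, the competitive ratio is at least

$$\frac{s}{(q-1)^2}=\frac{q+1}{q-1}=\rho(s).\qquad∎$$

## Appendix B: The Lower Bound for Independent Draws

This appendix proves Theorem 5. All accuracies are one. Put $q=\sqrt{s_M+1}$, so that $3\le q^2\le7$.

We build an input together with a reference schedule. The construction uses only the policy's probability vectors and mean ages. These are functions of the earlier input, so the result is a fixed input that does not depend on any draw. Note that $m_i\le t\le T$ in slot $t$.

**A burst.** A *burst* on a set $G$ takes place within one slot. Start with a pool equal to $G$. While the pool has at least $M$ devices, repeat these steps:

1. Request $M$ devices of largest mean age in the pool, and update the means by (4).
2. Among these $M$ devices, take one whose updated mean is largest. The reference schedule samples it, and it leaves the pool.

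Finally, give each remaining device a singleton request. The reference schedule has now sampled all of $G$.

Let $m_i$ and $\mu_i$ be the means before and after the burst. We claim that

$$\sum_{i\in G}m_i^2\le q^2\sum_{i\in G}\mu_i^2+3MT^2 .\tag{6}$$

Let $\alpha_u$ and $\beta_u$ be the largest and smallest squared means in the $u$-th request of size $M$, before it is served. Since $\sum_ix_i^2\ge1/M$, that request lowers the sum of squared means by at most

$$\alpha_u\sum_i(2x_i-x_i^2)\le(2-1/M)\,\alpha_u .\tag{7}$$

Some requested device has $x_i\le1/M$. So the device that leaves has squared mean at least $(1-1/M)^2\beta_u$, and

$$(1-1/M)^2\sum_u\beta_u\le\sum_{i\in G}\mu_i^2 .\tag{8}$$

Before request $u$, at most $M-1$ devices in the pool have squared mean above $\beta_u$. Means do not increase during the burst. As long as such devices remain, they all belong to the next request. That step either removes one of them or brings all their squared means down to at most $\beta_u$. Hence $\alpha_{u+M-1}\le\beta_u$ whenever request $u+M-1$ exists, and

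$$\sum_u\alpha_u\le(M-1)T^2+\sum_u\beta_u .\tag{9}$$

The final singletons lower the sum of squared means by at most $(M-1)T^2$. Since $(2-1/M)/(1-1/M)^2=s_M$, inequalities (7)–(9) bound the total decrease by $s_M\sum_{i\in G}\mu_i^2+3MT^2$. This proves (6).

**The input.** Fix positive integers $k$ and $L$. Let $T=3^kL$ and $N=56kMT^3$. Each device passes through rounds $1,\dots,k+1$, and is not requested before or between them.

Round 1 is in slot $L$ for every device. Suppose that device $i$ finishes round $j\le k$ in slot $t$, with mean age $\mu_{ij}$. Its next round comes

$$d_{ij}=\lfloor(q-1)\mu_{ij}\rfloor+1$$

slots later. Since $d_{ij}\le2t$, every round occurs by slot $T$.

For each slot and each $j\le k$, the devices whose round $j$ falls in that slot form one burst. In the slot of its round $k+1$, and in every later slot, a device receives a singleton request.

**The costs.** Let $A_j=\sum_i\mu_{ij}^2$. Device $i$ enters round 1 with mean $L$. It enters round $j+1$ with mean $\mu_{ij}+d_{ij}\ge q\mu_{ij}$. There are at most $T$ bursts for each $j$, so (6) gives

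$$A_1\ge NL^2/7-MT^3,\qquad A_{j+1}\ge A_j-MT^3\quad(j<k).$$

By the choice of $N$, every $A_j\ge NL^2/8$. Hence $A=\sum_{j\le k}A_j\ge kNL^2/8$.

Between rounds $j$ and $j+1$, the expected cost of device $i$ is at least

$$\mu_{ij}d_{ij}+\frac{d_{ij}^2}{2}=\frac{(\mu_{ij}+d_{ij})^2-\mu_{ij}^2}{2}\ge\frac{q^2-1}{2}\mu_{ij}^2 .$$

Thus $\mathbb E[C]\ge(q^2-1)A/2\ge A$.

Under the reference schedule, device $i$ has gaps $L,d_{i1},\dots,d_{ik}$, followed by gaps of length one. Using $d^2/2\le(d-1)^2/2+d$, we get

$$C^*\le\frac{(q-1)^2}{2}A+\frac{NL^2}{2}+2NT .$$

Therefore

$$\frac{C^*}{\mathbb E[C]}\le\frac{q-1}{q+1}+\frac4k+\frac{16\cdot3^k}{kL}.$$

Letting $L\to\infty$ and then $k\to\infty$, the competitive ratio is at least $(q+1)/(q-1)=R_M$. ∎

## Appendix C: The Lower Bound for All Policies

This appendix proves Theorem 6 by averaging over a random input, as in Yao's principle [12]. All accuracies are one.

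Fix integers $K,k\ge2$. Put $N=K^k$ and $c=1+\sqrt2$, so that $c^2=1+2c$. Let $V,V_1,V_2,\dots$ be independent and uniform on $\{1,\dots,K\}$. Define

$$S(v)=\sum_{u=1}^v\frac1{K-u+1},\qquad g(v)=\frac{e^{-cS(v)}}{\sqrt{\mathbb E\,e^{-2cS(V)}}}.$$

Then $\mathbb E\,g(V)^2=1$. For a word $h=h_1\cdots h_j$ over $\{1,\dots,K\}$, let

$$d_h=\Big\lceil L\prod_{l=1}^jg(h_l)\Big\rceil ,$$

where $L$ is a large integer. Constants in $O(\cdot)$ depend only on $K$ and $k$.

**The input.** Devices move through classes indexed by words. A class whose word has length $j$ contains $K^{k-j}$ devices. The class of the empty word contains all devices and is born at time $0$.

A class $h$ of length $j<k$ receives no requests until $d_h$ slots after its birth. In that slot it undergoes round $j+1$:

1. The class is divided into groups of $K$ devices, in order of device number.
2. Each group draws a fresh uniform ranking of its members.
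3. Each group receives $K$ requests. The $u$-th request consists of its devices of rank at least $u$.

The devices of rank $v$ form the class $hv$, which is born in that slot. Classes and groups that share a slot are handled in a fixed order. Devices in classes of length $k$ receive singleton requests in all later slots. The horizon is the last birth time, which is deterministic and $O(L)$.

**The cost of the benchmark.** At the $u$-th request of a group, sample the device of rank $u$. This samples every device in every round. So for every outcome,

$$C^*\le\sum_{|h|<k}\frac{K^{k-|h|}d_h^2}{2}+O(L)=\frac{kNL^2}{2}+O(L).\tag{10}$$

**The cost of the policy.** Expectations are now over both the input and the policy. Condition on everything the policy knows when it serves the $u$-th request of a group. The ranks $u,\dots,K$ are still assigned uniformly among the requested devices. So the chosen device has each of these ranks with probability $1/(K-u+1)$. By a union bound, the device of rank $v$ is sampled in this round with probability at most $S(v)$.

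Fix a word $h$ of length $j$ and an index $1\le l\le j$. By the last paragraph, the expected fraction of class $h_1\cdots h_l$ that is sampled in round $l$ is at most $S(h_l)$. Given everything up to the end of that slot, each member of this class later enters class $h$ with probability $K^{-(j-l)}$. Hence the expected fraction of class $h$ that was sampled in round $l$ is also at most $S(h_l)$.

By a second union bound, the expected fraction of class $h$ that is missed in all of rounds $l,\dots,j$ is at least

$$\big(1-S(h_l)-\dots-S(h_j)\big)^+ .$$

At the end of the slot in which class $h$ is born, the age of a member is

$$a=\sum_{l=1}^jd_{h_1\cdots h_{l-1}}\,\mathbf 1\{\text{it is missed in rounds }l,\dots,j\}.$$

If $j<k$, it costs at least $a\,d_h+d_h^2/2$ over the next $d_h$ slots. Define

$$\gamma_n(K)=\mathbb E\Big[\prod_{l=1}^ng(V_l)\,\Big(1-\sum_{l=1}^nS(V_l)\Big)^+\Big].$$

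Sum over all classes, and use $\mathbb E\,g(V)^2=1$ for the first $l-1$ letters. Each pair $1\le l\le j\le k-1$ then contributes at least $NL^2\gamma_{j-l+1}(K)$. Thus

$$\mathbb E[C]\ge NL^2\Big[\frac k2+\sum_{n=1}^{k-1}(k-n)\gamma_n(K)\Big].\tag{11}$$

Some fixed input attains this bound. Dividing by (10) and letting $L\to\infty$, the competitive ratio is at least

$$1+2\sum_{n=1}^{k-1}\Big(1-\frac nk\Big)\gamma_n(K).\tag{12}$$

**The limit.** For $0<x<1$, we have $S(\lceil xK\rceil)\to-\ln(1-x)$ as $K\to\infty$. So $S(V)$ converges in distribution to an exponential variable of mean one. In particular, $\mathbb E\,e^{-2cS(V)}\to1/(1+2c)=c^{-2}$.

The function $(1-x)^+e^{-cx}$ is bounded and continuous on $[0,\infty)$. A sum of $n$ independent exponential variables of mean one has density $x^{n-1}e^{-x}/(n-1)!$. Hence

$$\gamma_n(K)\ \longrightarrow\ \gamma_n=\int_0^1(1-x)\,c^ne^{-cx}\,\frac{x^{n-1}e^{-x}}{(n-1)!}\,dx .$$

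Summing the exponential series gives

$$\sum_{n\ge1}\gamma_n=c\int_0^1(1-x)e^{-x}\,dx=\frac ce .$$

In (12), let $K\to\infty$ and then $k\to\infty$. By monotone convergence, the competitive ratio is at least $1+2c/e$. ∎
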